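# Risk-Sensitive Reinforcement Learning with Many Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk-neutral agents can learn a correlated equilibrium without exploring their exponentially large joint action space. We ask which risk-sensitive criteria retain this property. We consider finite-horizon tabular Markov games with a simulator, in which a mediator may send arbitrary private signals. Each agent regards both the transitions and the other agents as sources of risk.

The *transformed temporal differences* of Mihatsch and Neuneier retain it. For every transformation with slopes between two positive constants, a decentralized, model-free algorithm learns an ε-equilibrium. Its sample size is cubic in 1/ε up to a logarithm, and logarithmic in the number of agents. *Distorted probabilities* behave very differently. A piecewise smooth distortion admits a polynomial sample size if and only if it is a finite mixture of conditional values at risk. For every other such distortion, every algorithm needs exp(Ω(ε^{−c})) samples for some c > 0, whatever signals it uses. This already happens in one-step games with poly(1/ε) agents and actions.

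**Keywords:** reinforcement learning, risk-sensitive control, temporal differences, Markov games, correlated equilibrium

## 1. Introduction

A trader is exposed to other traders as well as to chance. Risk-sensitive learning therefore leads naturally to games with many agents. With $n$ agents and $A$ actions each there are $A^n$ joint actions, and a practical method can try only a tiny fraction of them. For the expected return this obstacle has been overcome. The proofs, however, use the linearity of expectation.

One way to introduce risk is due to Mihatsch and Neuneier (2002), who pass each temporal difference through a nonlinear function. They argued that a criterion should be chosen for its suitability for learning. Their criterion is suitable because a single transition gives an unbiased test of a proposed value.

A second way is to distort the probabilities of the outcomes. Examples are the conditional value at risk, probability weighting, and the expected worse of two independent outcomes. For one agent with a simulator, Lipschitz criteria of both kinds are easy to estimate, and the choice may seem a matter of taste.

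We show that with many agents this choice separates polynomial from superpolynomial sample sizes. Transformations can be learned whether they are risk-averse, risk-seeking or mixed. Among piecewise smooth distortions, only the convex polygons can. In particular, the worse of two outcomes cannot be learned efficiently, even by a central planner with unlimited computing power.

The equilibrium concept goes back to Aumann (1974). Phade and Anantharam (2023), whose work is closest to ours, observed that agents who do not maximize expected utility may need signals richer than a recommended action. They showed that calibrated forecasts of the opponents' joint action lead to such *mediated* equilibria in repeated games. These forecasts have dimension exponential in $n$. Fiat and Papadimitriou (2010) and Huang, Hai, and Haskell (2019) study Nash equilibria of risk-sensitive agents. Mazumdar, Panaganti, and Shi (2024) obtain tractability by combining risk aversion with bounded rationality.

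In robust Markov games, Shi et al. (2024) avoid the joint action space for total variation uncertainty, at rate $\varepsilon^{-4}$. Their coarse equilibrium averages robust values over a random product policy. Wang (2026) addresses the standard robust model, in which risk is assessed after the joint action is fixed. In our setting an agent assesses risk given exactly what it observes, so the rates are not directly comparable.

Section 2 recalls the risk-neutral theory, and Sections 3 and 4 describe the two kinds of criteria. Section 5 defines the learning problem. The algorithm follows in Section 6 and the lower bounds in Section 7. Section 8 concludes, and all proofs are in the appendix.

Our contributions are:

1. a decentralized algorithm with polynomial sample size for transformed temporal differences and for finite mixtures of conditional values at risk;
2. an unconditional lower bound, valid for arbitrary mediators, for curved distortions and for criteria with a nondegenerate preference for mixtures;
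3. the resulting classification of all piecewise smooth distortions.

## 2. Classical risk-neutral games

A Markov game has $n$ agents, $S$ states, $H$ stages and a discount factor $\gamma\in[0,1]$. Each agent has at most $A$ actions. A stage $h$, a state $s$ and a joint action determine the joint distribution of the rewards $r_1,\dots,r_n\in[0,1]$ and the next state $s'$. A *sample* is one draw from this distribution, at a stage, state and joint action chosen by the learners.

The following is known for agents who maximize expected return.

1. Approximate Nash equilibria require $2^{\Omega(n)}$ samples, even when $H=1$ (Rubinstein, 2016).
2. Approximate correlated equilibria can be learned from polynomially many samples (Blum & Mansour, 2007; Jin et al., 2021; Song, Mei, & Bai, 2022).
3. Correlated equilibria become computationally hard in some games with continuous or exponentially large strategy sets (Anagnostides et al., 2026a, 2026b).

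Every agent in our hard games has only polynomially many actions. By item 2, these games are easy for risk-neutral agents.

## 3. Risk sensitivity based on transformed temporal differences

A *criterion* assigns a number $\rho(X)$ to the distribution of each bounded random variable $X$. We require monotonicity, $\rho(0)=0$, and $\rho(X+c)=\rho(X)+c$ for constants $c$.

A *transformation* is a function $\mathcal X$ with $\mathcal X(0)=0$ whose difference quotients lie between two positive constants. We rescale it so that they lie in $[1,\Lambda]$. Its criterion $\rho(X)$ is the unique solution $v$ of

$$E\,\mathcal X(X-v)=0. \tag{1}$$

When $X$ is a reward plus a discounted next value, $X-v$ is the temporal difference.

Mihatsch and Neuneier use slope $1-\kappa$ for gains and $1+\kappa$ for losses, which gives $\Lambda=(1+|\kappa|)/(1-|\kappa|)$. Shen et al. (2014) treat general transformations for one agent. Teams of learners with $\kappa<0$ are known as hysteretic Q-learners (Matignon, Laurent, & Le Fort-Piat, 2007).

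## 4. Risk sensitivity based on distorted probabilities

A *distortion* is a continuous nondecreasing function $g$ on $[0,1]$ with $g(0)=0$ and $g(1)=1$. Its criterion (Yaari, 1987) is

$$\rho(X)=\int_0^\infty g\big(P(X>x)\big)\,dx\qquad (X\ge0), \tag{2}$$

extended to bounded $X$ by translation. We call $g$ *piecewise smooth* if it is three times continuously differentiable outside a finite set.

The conditional value at risk at level $\alpha\in(0,1]$ corresponds to $g(a)=(a-1+\alpha)_+/\alpha$. It satisfies

$$\mathrm{CVaR}_\alpha(X)=\max_\theta\Big\{\theta-\tfrac1\alpha E(\theta-X)_+\Big\}, \tag{3}$$

and the maximum is attained at an $\alpha$-quantile of $X$ (Rockafellar & Uryasev, 2002). Level 1 gives the mean. The convex piecewise linear distortions are exactly the finite mixtures

$$\rho=\sum_{j=1}^k\lambda_j\,\mathrm{CVaR}_{\alpha_j},\qquad \lambda_j>0,\quad\sum_j\lambda_j=1. \tag{4}$$

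For these we put $\Lambda=\sum_j\lambda_j/\alpha_j$.

Curved distortions are also common in reinforcement learning (Dabney et al., 2018). The simplest, $g(a)=a^2$, gives $E\min(X,X')$ for an independent copy $X'$ of $X$. It is an instance of the mini-batch criteria of Ruszczyński and Yang (2023).

## 5. A framework for risk-sensitive equilibrium

A *mediator* specifies, for every $(h,s)$, a finitely supported joint distribution of signals $(m_1,\dots,m_n)$. Signals are drawn afresh at each stage. Agent $i$ sees only $m_i$, which contains a recommended action $u(m_i)$ and possibly other information.

If the others obey, agent $i$ faces a Markov decision problem with state $(h,s,m_i)$. Suppressing the index $i$, we define its value under obedience and its optimal value by

$$
\begin{aligned}
J(h,s,m)&=\rho\big(r+\gamma J(h+1,s',m')\,\big|\,m,\,u(m)\big),\\
J^*(h,s,m)&=\max_u\ \rho\big(r+\gamma J^*(h+1,s',m')\,\big|\,m,\,u\big).
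\end{aligned}\tag{5}
$$

Both vanish at stage $H+1$. The notation means that the other signals follow their conditional distribution given $m$, the agent takes the indicated action, and $m'$ is its next signal.

The mediator is an *ε-equilibrium* if

$$E_m\big[J^*(h,s,m)-J(h,s,m)\big]\le\varepsilon \tag{6}$$

for every agent, stage and state.

A criterion is *polynomially learnable* if, in every game whose agents all use it, one algorithm finds an ε-equilibrium with probability at least 2/3 from $\mathrm{poly}(n,A,S,H,1/\varepsilon)$ samples. There is no limit on computation or on the number of signals.

For risk-neutral agents, signals that recommend the same action can be merged. This fails under risk sensitivity.

*Example 1.* Take $\kappa=1/2$, so that losses weigh three times as much as gains, and measure rewards in units of 1/30. The other agents create two equally likely situations.

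- In the first, action $u$ pays 2, and $u'$ pays 0 or 6 with equal probability. Their values are 2 and 1.5.
- In the second, $u$ pays 30 and $u'$ pays 29.

Action $u$ is better in both situations. If the agent is told only to play $u$, however, Eq. (1) gives the value 9 for $u$ and 9.5 for $u'$, and the agent disobeys. It obeys if it is also told its value, 2 or 30.

## 6. Risk-sensitive learning with many agents

The example suggests attaching a value to each recommendation. Equation (1) allows that value to be tested on single transitions.

Fix $\varepsilon,\delta\in(0,1)$. The agents may have different criteria of the forms (1) and (4), with common bounds $\Lambda$ and $k$. Put

$$\eta=\frac1{\lceil 8\Lambda H/\varepsilon\rceil},\qquad \omega=\frac{\varepsilon}{68\Lambda^2H^2},\qquad \sigma=\frac{\omega}{2\Lambda HA}.$$

Each agent has tests $\psi_\theta$, indexed by a finite set $\Theta$. A transformation has the single test $\psi(x,v)=\mathcal X(x-v)$. A mixture (4) has the tests

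$$\psi_\theta(x,v)=\sum_j\lambda_j\Big(\theta_j-\frac{(\theta_j-x)_+}{\alpha_j}\Big)-v,\qquad \theta\in\{0,\eta,2\eta,\dots,H\}^k.$$

At stage $h$, a *claim* is a triple $w=(u,\theta,v)$ with $v\in\{\eta,2\eta,\dots,H-h+1\}$. It asserts that action $u$ is worth $v$. We write $u(w)$ and $v(w)$ for its components and put $\psi_w(x)=\psi_\theta(x,v)$. One further claim $w_0$ has value 0, an arbitrary action, and $\psi_{w_0}=0$. We write $w\to w'$ if $v(w')=v(w)+\eta$.

Let $W$ be the largest number of claims of any agent at any stage, and put

$$\iota=\log\frac{nSH(W+2)^2}{\delta},\qquad T=\Big\lceil\frac{AW\iota}{\omega^2}\Big\rceil .$$

The stages are treated in the order $H,\dots,1$, with $T$ rounds at each $(h,s)$. Each agent keeps two kinds of weights, all initially 1. The weight $B(w)$ collects evidence that $w$ claims too much. The weight $C(w,w')$, for $w\to w'$, collects evidence that the higher claim $w'$ could have been made instead. In each round, every agent does the following.

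1. Put $Z(w)=1+B(w)+\sum_{w'}C(w,w')$. Find the distribution $p$ on claims with
$$p(w')\frac{B(w')}{Z(w')}=\sum_{w:\,w\to w'}p(w)\frac{C(w,w')}{Z(w)}\qquad (w'\ne w_0). \tag{7}$$
To do so, start with $p(w_0)=1$, proceed in order of increasing value, and normalize.

2. With probability $1-\omega$, draw a claim from $p$ and use it as the signal. Otherwise use an exploration signal, which carries a uniformly random action and the value 0. Play the signal's action $u$, and let $\pi(u)$ be the total probability of that action.

3. Observe one's own reward $r$ and the next state $s'$. Draw one's own next signal from the average of one's $T$ signal distributions at $(h+1,s')$, and let $v'$ be its value. At the last stage $v'=0$.

4. For every claim put $\hat\psi(w)=\mathbf 1\{u(w)=u\}\,\psi_w(r+\gamma v')/\pi(u)$, and update
$$B(w)\leftarrow\frac{B(w)}{1+\sigma p(w)\hat\psi(w)},\qquad C(w,w')\leftarrow\frac{C(w,w')}{1-\sigma p(w)\hat\psi(w')}. \tag{8}$$

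The output is the following mediator. At $(h,s)$ it secretly picks one of the $T$ rounds uniformly at random. It then draws the signals independently from the agents' distributions in that round.

For a transformation, the update is driven by the transformed temporal differences $\mathcal X(r+\gamma v'-v)$. During learning, no agent observes another agent's actions, rewards or criterion.

**Theorem 1** (*polynomial learning*). *Suppose that every agent uses a transformation with slopes in $[1,\Lambda]$. With probability at least $1-\delta$, the algorithm returns an ε-equilibrium. It uses*

$$O\big(SA^2\Lambda^5H^7\varepsilon^{-3}\,\iota\big)$$

*samples. The same holds if some agents use mixtures (4) with at most $k$ terms, with an additional factor $(1+H/\eta)^k$.*

The number of agents enters only through the logarithm $\iota$. A round costs each agent $O(W^2)$ arithmetic operations and test evaluations.

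The balance equation (7) follows the pattern of Blackwell (1956) and Blum and Mansour (2007), and the importance weighting follows Auer et al. (2002). Noarov and Roth (2023) showed that quantities defined as in (1) admit calibrated forecasts. Here the forecasts must also certify that the accompanying action is optimal.

## 7. Limits of risk-sensitive learning

One might hope that richer signals would serve the same purpose for every criterion. Two local properties each rule this out.

A distortion is *curved* if it is three times continuously differentiable near some $a_0\in(0,1)$ with $g''(a_0)\ne0$.

A criterion has a *peak* if there are distributions $P_-,P_+$ on $[0,1/2]$ and a constant $C_0\ge1$ such that the mixtures $P_t=\frac{1-t}2P_-+\frac{1+t}2P_+$ satisfy

$$-C_0|t|\le\rho(P_t)-\rho(P_0)\le-t^2/C_0\qquad(|t|\le1). \tag{9}$$

Thus one mixture of two lotteries is preferred to all others. A criterion with a peak need not come from a distortion.

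**Theorem 2** (*lower bound*). *Let $\rho$ come from a curved distortion, or let it have a peak. There is a constant $C$ such that for every $d\ge2$ there is a family of games with $S=H=1$ and the following properties.*

1. *There are at most $Cd^3$ agents. All use $\rho$ and have at most $Cd^{10}$ actions.*
2. *Every game has an exact equilibrium consisting of a single joint action.*
3. *Let $\varepsilon=d^{-39}/C$. For every randomized algorithm that takes fewer than $2^d$ samples, there is a game in the family on which it returns an ε-equilibrium with probability below 1/10.*

*In the case of a peak one may take $\varepsilon=d^{-3}/C$.*

The games hide a sequence of $2^d$ keys, and a sample reveals at most one new key. The rewards make a well-advised agent hold, with noticeable probability, a fragment of a key beyond the agents' current position. Only $d+1$ keys qualify at any position. Many agents must therefore hold fragments of the same key, however different their beliefs are. Together they advance the position, so equilibrium is possible only once the last key is in use.

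Sequentially revealed secrets are a classical device (Nemirovski, 1994). Binary trees over time appear in the swap regret lower bounds of Dagan et al. (2024) and Peng and Rubinstein (2024). Our compression of dyadic intervals is borrowed from quantile sketches (Cormode & Muthukrishnan, 2005).

**Theorem 3** (*classification*). *The criterion of a piecewise smooth distortion is polynomially learnable if and only if it is a finite mixture of conditional values at risk. In every other case Theorem 2 applies.*

We note three consequences.

1. Apart from the mean, no piecewise smooth concave distortion is polynomially learnable. Risk seeking can be learned through transformed temporal differences, but not through such distortions.
2. The criterion $E\min(X,X')$ has an unbiased test based on two samples and is not polynomially learnable. Theorem 1 therefore does not extend from one-sample tests to two-sample tests.
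3. The accuracy in Theorem 2 cannot in general be held fixed. If $g$ is convex and $\Lambda$-Lipschitz, interpolation with $O(\Lambda H^2/\varepsilon)$ linear pieces changes the values (5) by at most $\varepsilon/4$. At fixed accuracy, Theorem 1 then gives a sample size logarithmic in $n$.

## 8. Conclusion and future work

Transformed temporal differences were introduced to make model-free learning possible for one agent. They also permit equilibrium learning by many agents, which most piecewise smooth distortions do not.

The positive result assumes a simulator, a finite horizon and a trusted mediator at execution time. We have not optimized any exponent. The following questions remain open.

1. Is the rate $\varepsilon^{-3}$ necessary when the number of agents is large?
2. Must the exponent grow with the number of terms in (4)?
3. Which criteria outside the classes treated here are polynomially learnable?
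4. What can be achieved without a simulator, or with function approximation?

## Appendix

### A.1. Some preliminary lemmas

**Lemma 1.** *Let $\rho$ have the form (1) or (4). If $x$, $v$ and $X$ take values in $[0,H]$, then $|\psi_\theta(x,v)|\le\Lambda H$ and*

$$v-\rho(X)\le[-E\psi_\theta(X,v)]_+\quad\text{for every }\theta, \tag{10}$$

$$\rho(X)-v\le\eta+\big[\max_\theta E\psi_\theta(X,v)\big]_+. \tag{11}$$

*For all bounded $X$ and bounded $Y\ge0$,*

$$\rho(X+Y)\le\rho(X)+\Lambda\,EY. \tag{12}$$

**Proof:** For a transformation, $|\mathcal X(x-v)|\le\Lambda H$. The function $v\mapsto E\mathcal X(X-v)$ has slope at most $-1$ and vanishes at $\rho(X)$, which gives (10) and (11). For $t\ge0$,

$$E\mathcal X(X+Y-\rho(X)-t)\le\Lambda EY-t,$$

which gives (12).

For a mixture, $\psi_\theta+v$ lies in $[H-\Lambda H,H]$, so $|\psi_\theta|\le\Lambda H$. Equation (3) gives (10). The expression maximized in (3) has slope at most 1 in $\theta$. Rounding a maximizer in $[0,H]$ down to the grid therefore loses at most $\eta$, which gives (11). Finally, (12) follows from (3) and $(\theta-X-Y)_+\ge(\theta-X)_+-Y$. □

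For the lower bound put

$$N=2^d,\qquad D=d+1,\qquad \beta=\frac1{20D}.$$

The *positions* are $0,\dots,N-1$, and a *belief* is a distribution on them. For $1\le z\le N$, let $\langle z\rangle$ be the largest power of two dividing $z$. Define the sets of positions

$$L_z=\{x: z-\langle z\rangle\le x\le z-1\},\qquad R_z=\{x: z-1\le x\le z+\langle z\rangle-2\}.$$

**Lemma 2.** *Each position lies in $L_z\cup R_z$ for at most $D$ values of $z$. For each belief $b$ there is a $z$ with $b(L_z)\,b(R_z)\ge 1/(4D)=5\beta$.*

**Proof:** There are $D$ possible values of $\langle z\rangle$. For each of them the intervals $[z-\langle z\rangle,z+\langle z\rangle)$ are disjoint. This proves the first statement.

Let $x_0$ be a median of $b$, and draw $X,X'$ independently from $b$. The event $X\le x_0\le X'$ has probability at least 1/4. On this event choose $z\in[X+1,X'+1]$ with $\langle z\rangle$ maximal. Both numbers $z\pm\langle z\rangle$ are multiples of $2\langle z\rangle$, so neither lies in that interval. Hence $X\in L_z$, $X'\in R_z$ and $x_0\in L_z\cup R_z$. The last condition leaves at most $D$ candidates for $z$. Their products $b(L_z)b(R_z)$ therefore sum to at least 1/4. □

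### A.2. Proof of Theorem 1 (polynomial learning)

*The weights.* Fix an agent and a pair $(h,s)$, and condition on all earlier learning. Let $P_{t,u}$ be the distribution of $r+\gamma v'$ when the agent plays $u$ and the others use their distributions of round $t$. It is supported on $[0,H-h+1]$. Given the past, the agents randomize independently. The conditional mean of $\hat\psi_t(w)$ is therefore

$$\bar\psi_t(w)=\int\psi_w\,dP_{t,u(w)}.$$

Define

$$\Gamma(w)=\max\Big\{0,\ -\sum_tp_t(w)\bar\psi_t(w),\ \max_{w':\,w\to w'}\sum_tp_t(w)\bar\psi_t(w')\Big\}.$$

In round $t$ each weight is divided by $1-y_t$, where $y_t$ is $-\sigma p_t(w)\hat\psi_t(w)$ or $\sigma p_t(w)\hat\psi_t(w')$. Since $\pi\ge\omega/A$, we have $|y_t|\le1/2$.

Let $\bar y_t$ be the conditional mean of $y_t$. As $(1-\bar y_t)e^{\bar y_t}\le1$, the product $\prod_t(1-y_t)e^{\bar y_t}$ is a nonnegative supermartingale. Except with probability $e^{-\iota}$, the sum $\sum_t\bar y_t$ is thus at most $\iota$ plus the logarithm of the final weight. If this holds for all weights, then, with $Z$ evaluated after the last round,

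$$\sigma\Gamma(w)\le\log Z(w)+\iota\quad\text{for all }w. \tag{13}$$

*The potential.* Put $\Phi=\sum_w\log Z(w)$. Initially $\Phi\le W\iota$. We bound its increase in one round using $1/(1-y)\le1+y+2y^2$ and $\log(1+x)\le x$. The linear terms add up to

$$\sigma\sum_{w'}\hat\psi(w')\Big[\sum_{w:\,w\to w'}p(w)\frac{C(w,w')}{Z(w)}-p(w')\frac{B(w')}{Z(w')}\Big].$$

This vanishes by (7) and $\hat\psi(w_0)=0$. By $p(w)^2\le p(w)$ and (7), the quadratic terms add up to at most

$$4\sigma^2\sum_wp(w)\frac{B(w)}{Z(w)}\hat\psi(w)^2\le\frac{8\sigma^2\Lambda^2H^2}{\pi(u)}=4\sigma\Lambda H\,q,\qquad q=\frac{\omega}{A\pi(u)}.$$

Here we used $\sum_{w:u(w)=u}p(w)\le2\pi(u)$.

The variable $q$ lies in $[0,1]$ and has conditional mean at most $\omega$. Thus $e^{q}$ has conditional mean at most $e^{2\omega}$, and $\sum_tq_t\le2\omega T+\iota$ except with probability $e^{-\iota}$. Together with (13), this yields

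$$\frac1T\sum_w\Gamma(w)\le\frac{2W\iota}{\sigma T}+8\Lambda H\omega+\frac{4\Lambda H\iota}{T}\le16\Lambda H\omega. \tag{14}$$

There are at most $W^2+1$ exceptional events for each agent, stage and state. With probability at least $1-\delta$, inequality (14) therefore holds everywhere. We assume this from now on.

*Local errors.* Under the output mediator, let $X_{m,u}$ denote $r+\gamma v'$ given the signal $m$ and the action $u$. Put

$$e(h,s,m)=\max\Big\{0,\ v(m)-\rho(X_{m,u(m)}),\ \max_u\rho(X_{m,u})-v(m)\Big\}.$$

Given a claim $w$, the mediator's secret round has a distribution proportional to $p_t(w)$. Hence $X_{w,u}$ has the corresponding mixture of the $P_{t,u}$ as its distribution. Applying (10) at $v(w)$ and (11) at $v(w)+\eta$ gives

$$e(h,s,w)\le2\eta+\frac{\Gamma(w)}{\sum_tp_t(w)}.$$

At the lowest and highest values the missing test is not needed, because $0\le\rho(X_{w,u})\le H-h+1$.

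The claim $w$ has probability $(1-\omega)\sum_tp_t(w)/T$. Exploration signals have total probability $\omega$ and error at most $H$. By (14),

$$E_m\,e(h,s,m)\le\bar e:=2\eta+17\Lambda H\omega\le\frac{\varepsilon}{2\Lambda H}. \tag{15}$$

*Propagation.* We show by backward induction that

$$
\begin{aligned}
J^*(h,s,m)&\le v(m)+e(h,s,m)+(H-h)\Lambda\bar e,\\
J(h,s,m)&\ge v(m)-e(h,s,m)-(H-h)\Lambda\bar e .
\end{aligned}
$$

For $h=H$ this follows from the definition of $e$. For $h<H$, let $e'$ be the error of the next signal. That signal is drawn afresh given $s'$, so $E[e'\mid m,u]\le\bar e$. Monotonicity, translation and (12) give

$$\rho(r+\gamma J^*\mid m,u)\le\rho(X_{m,u}+e')+(H-h-1)\Lambda\bar e\le\rho(X_{m,u})+(H-h)\Lambda\bar e.$$

Maximizing over $u$ proves the first inequality. The second follows in the same way from $\rho(X-e')\ge\rho(X)-\Lambda Ee'$.

Subtracting the two inequalities and averaging over $m$ bounds the left side of (6) by $2H\Lambda\bar e\le\varepsilon$. The algorithm takes $SHT$ samples, and $W=O(A|\Theta|\Lambda H^2/\varepsilon)$. This gives the stated sample size. □

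### A.3. Proof of Theorem 2 (lower bound)

Let $\Sigma$ be an alphabet of size $1000D^2$. A *probe with margin* $\Delta>0$ consists of a finite action set, a label $\ell(u)\in\Sigma$ for each action, and reward distributions $Q_c(u,x)$ on $[0,1]$. Here $x$ is a position and $c=(c(1),\dots,c(N))$ ranges over $\Sigma^N$. The actions and labels do not depend on $c$. Writing $Q_c(u,b)=\sum_xb(x)Q_c(u,x)$, we require two properties.

**(P1)** $Q_c(u,x)$ depends on $c$ only through $c(1),\dots,c(x+1)$.

**(P2)** For every $c$ and every belief $b$, if $\rho(Q_c(u,b))>\max_{u'}\rho(Q_c(u',b))-\Delta$, then
$$\sum_{z:\,c(z)=\ell(u)}b(L_z)\ge\beta.$$

Theorem 2 follows from the next three lemmas.

**Lemma 3** (*hidden keys*). *Suppose that a probe with margin $\Delta$ exists. Then there is a family of one-step games with $O(d^3)$ agents, each having the probe's actions, for which statements 2 and 3 of Theorem 2 hold with any $\varepsilon<\Delta/2$.*

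**Proof:** Put $K=2d+10$ and $n=160D^2K$. Choose all symbols $c_i(z)\in\Sigma$, for $i\le n$ and $z\le N$, independently and uniformly. *Key* $z$ is the vector $(c_i(z))_{i\le n}$. In a joint action, agent $i$ *matches* key $z$ if $\ell(u_i)=c_i(z)$. A key is *open* if at least $K$ agents match it.

Let $X_i$ be the largest $z$ matched by at least $K$ agents other than $i$. We take $X_i=0$ if there is no such $z$, and we replace the value $N$ by $N-1$. Given the joint action, the rewards are independent, and agent $i$'s reward has distribution $Q_{c_i}(u_i,X_i)$. Note that $X_i$ does not depend on $u_i$.

*Existence.* Let each agent choose an optimal action for the belief concentrated on $N-1$. This position lies in $L_z$ only for $z=N$. By (P2), all agents match key $N$. Then $X_i=N-1$ for all $i$, so the joint action is an exact equilibrium.

*Equilibria open the last key.* Put

$$Y_i=\#\{z: X_i\in L_z,\ c_i(z)=\ell(u_i)\}\le D.$$

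Consider a joint action that does not open key $N$. Let $X$ be the index of its largest open key, or 0 if none is open. We have $X_i=X$ unless exactly $K$ agents match key $X$ and $i$ is one of them. These exceptional agents contribute at most $DK$ to $\sum_iY_i$.

There are at most $D$ indices $z$ with $X\in L_z$. All of them exceed $X$, so each is matched by fewer than $K$ agents. The remaining agents therefore also contribute at most $DK$.

Now take any mediator that opens key $N$ with probability at most $1/(80D^2)$. Then

$$\frac1n\sum_iEY_i\le\frac{2DK}{n}+\frac{D}{80D^2}=\frac\beta2 .$$

Choose $i$ with $EY_i\le\beta/2$. With probability at least 1/2, its signal satisfies $E[Y_i\mid m_i]<\beta$. This conditional expectation is the sum in (P2), where $b$ is the distribution of $X_i$ given $m_i$. On such signals the agent gains at least $\Delta$ by deviating. The mediator is therefore not an ε-equilibrium.

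*The last key is hard to open.* A joint action chosen independently of a given key opens it with probability at most

$$\binom nK|\Sigma|^{-K}\le\Big(\frac{en}{K|\Sigma|}\Big)^K\le2^{-K}.$$

Consider an algorithm that takes at most $N-1$ samples. Run it against a modified simulator that, at the $t$-th sample, ignores all keys $z\ge t$ when computing the $X_i$. By (P1) and induction, the first $t$ answers depend only on keys $1,\dots,t$ and on independent randomness. The $t$-th joint action is thus independent of the keys $z\ge t$.

The modified and true runs can be coupled to agree unless, for some $t$, the $t$-th joint action opens a key $z\ge t$. This has probability at most $N^22^{-K}$.

The output of the modified run is independent of key $N$. By Markov's inequality, the chance that this mediator opens key $N$ with probability above $1/(80D^2)$ is at most $80D^22^{-K}$. Averaged over the keys, the true run therefore succeeds with probability at most

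$$(N^2+80D^2)\,2^{-K}\le81/1024<1/10.$$

The same bound holds for some fixed choice of the keys. □

**Lemma 4** (*curvature*). *A curved distortion has a probe with $|\Sigma|$ actions and margin $\Omega(d^{-39})$.*

**Proof:** The actions are the symbols $u\in\Sigma$, each labelled by itself. Put

$$\tau=\frac1{60D^3},\qquad M=1+\lceil4D/\tau^2\rceil,\qquad \xi=\frac{\tau}{120\,C_1D^4M},$$

where $C_1$ is a sufficiently large constant depending on $g$. Put $a_j=a_0-4D\xi j$ for $1\le j\le M$.

There are unit vectors $e_1,\dots,e_N\in\mathbb R^{M-1}$ with $|e_z\cdot e_{z'}|\le\tau$ for $z\ne z'$. Indeed, by Hoeffding's inequality, normalized random sign vectors fail with probability at most $N^2e^{-(M-1)\tau^2/2}<1$. Embed these vectors isometrically in a hyperplane of $\mathbb R^M$ orthogonal to $(g'(a_j))_j$.

Let $\varsigma$ be the sign of $g''(a_0)$, and define

$$F(x)=\sum_{z:\,x\in L_z}e_z,\qquad G_u(x)=\sum_{z:\,x\in R_z,\ c(z)=u}e_z,\qquad \phi_u=F+\varsigma\tau G_u.$$

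By Lemma 2, $|F|\le D$, $|G_u|\le D$ and $|\phi_u|\le2D$. Let $Q_c(u,x)$ be the distribution on $\{0,1/M,\dots,1\}$ with

$$P(r\ge j/M)=a_j+\xi\,\phi_u(x)_j\qquad(1\le j\le M).$$

These numbers are nonincreasing in $j$ and lie within $6DM\xi$ of $a_0$. They therefore define a distribution when $C_1$ is large. Property (P1) holds because $x\in R_z$ implies $z\le x+1$.

Let a bar denote the average under $b$. By (2),

$$\rho(Q_c(u,b))=\frac1M\sum_jg\big(a_j+\xi\,\bar\phi_{u,j}\big).$$

Expand each term to second order, with the remainder in Lagrange form. The linear terms cancel by the choice of the hyperplane. For large $C_1$, every second derivative that occurs is within $C_1DM\xi\,|g''(a_0)|$ of $g''(a_0)$. Moreover,

$$\varsigma|\bar\phi_u|^2=\varsigma|\bar F|^2+2\tau\,\bar F\cdot\bar G_u+\varsigma\tau^2|\bar G_u|^2,$$

and $\bar F\cdot\bar G_u$ is within $D^2\tau$ of

$$V(u)=\sum_{z:\,c(z)=u}b(L_z)\,b(R_z).$$

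It follows that

$$\rho(Q_c(u,b))=\rho_b+\lambda\big(V(u)+\mathrm{err}_u\big),\qquad \lambda=\frac{\tau\xi^2|g''(a_0)|}{M},$$

where $\rho_b$ does not depend on $u$ and

$$|\mathrm{err}_u|\le D^2\tau+\frac{D^2\tau}2+\frac{2C_1D^3M\xi}{\tau}\le\beta.$$

By Lemma 2, some action has $V\ge5\beta$. An action that violates the conclusion of (P2) has $V<\beta$, so it loses at least $\Delta=2\beta\lambda$. Finally, $M=\Theta(d^7)$ and $\xi=\Theta(d^{-14})$, so $\Delta=\Theta(d^{-39})$. □

**Lemma 5** (*peaks*). *A criterion with a peak has a probe with $O(d^{10})$ actions and margin $\Omega(d^{-3})$.*

**Proof:** Put $\tau=\beta/2$, and choose a prime $p\in[d/\tau,2d/\tau]$. For $1\le z<N$, let $f_z$ be the polynomial over $\mathbb F_p$ whose coefficients are the binary digits of $z$. Two different such polynomials agree on at most a fraction $\tau$ of $\mathbb F_p$.

A *block of rank* $j$, for $1\le j\le D$, is a dyadic interval of $2^{D-j}$ positions. For $j\le d$, let $z_j(x)$ be the first point of the right half of the rank $j$ block containing $x$. The left half of that block is $L_{z_j(x)}$.

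For $j\le d$, $y,y'\in\mathbb F_p$ and $a\in\Sigma$, we introduce two *sets of rank $j$ and label $a$*:

$$
\begin{aligned}
U^+&=\{x: f_{z_j(x)}(y)=y',\ x\ge z_j(x),\ c(z_j(x))=a\},\\
U^-&=\{x: f_{z_j(x)}(y)=y'\}\setminus U^+ .
\end{aligned}
$$

The set of rank $D$ and label $a$ is $\{x:c(x+1)=a\}$. Put $I_j=[1/3,\,1-2j\beta]$ for $j\le d$, and $I_D=[1/3,1]$. Given a belief $b$, a set $U$ of rank $j$ *passes* if $b(U)\in I_j$.

We first show:

(∗) If no set of rank below $j$ passes, then some block of rank $j$ has mass at least $1-2(j-1)\beta-\tau\ge0.9$.

This is clear for $j=1$. Suppose that $\mathcal B$ is such a block of rank $j\le d$ and that no set of rank $j$ passes. Let $z$ be the first point of its right half. By averaging over $y$, we can choose $y$ so that the positions $x\notin\mathcal B$ with $f_{z_j(x)}(y)=f_z(y)$ have mass at most $\tau$.

Take $y'=f_z(y)$ and $a=c(z)$. Then $U^-$ and $U^+$ meet $\mathcal B$ in its two halves, and each has mass at most $\tau$ outside $\mathcal B$. The set containing the heavier half has mass above 1/3. Since it does not pass, its mass exceeds $1-2j\beta$. The heavier half therefore has mass at least $1-2j\beta-\tau$, which proves (∗).

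If no set of rank below $D$ passes, then (∗) gives a position of mass at least 0.9, so a set of rank $D$ passes. Hence there is a smallest rank $j^*$ at which some set passes.

We now define the probe. Put $\zeta=\tau^2/(2C_0D)$. An action consists of the parameters of one of the sets $U$ above, say of rank $j$, and a point $t$ from a $\zeta/(2C_0)$-net of $I_j$. Its label is the label of $U$. At position $x$ its reward has distribution $P_{\mathbf 1_U(x)-t}$, shifted upward by $(D-j)\zeta$.

The rewards lie in $[0,1]$, and (P1) holds by the definition of the sets. There are $O(Dp^2|\Sigma|/\zeta)=O(d^{10})$ actions. After subtracting the constant $\rho(P_0)$, the value of an action under $b$ is

$$\rho(P_{b(U)-t})-\rho(P_0)+(D-j)\zeta .$$

By (9), the best value is at least $(D-j^*)\zeta-\zeta/2$. Put $\Delta=\zeta/2$, and consider an action that loses less than $\Delta$. Its value exceeds $(D-j^*-1)\zeta\ge-\zeta$. By the upper bound in (9), it satisfies

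$$j\le j^*,\qquad |b(U)-t|<\tau.$$

Let $\mathcal B$ be the block of rank $j$ given by (∗). Then

$$b(U\cap\mathcal B)\ge1/3-\tau-0.1\ge\beta.$$

If $j=D$, then $\mathcal B=\{x\}\subset U$. The label is thus $c(x+1)$, and $b(L_{x+1})\ge0.9$.

If $j\le d$, we also have

$$b(\mathcal B\setminus U)\ge\big(1-2(j-1)\beta-\tau\big)-\big(1-2j\beta+\tau\big)=\beta.$$

Let $z$ be the first point of the right half of $\mathcal B$. A set of rank $j$ can divide $\mathcal B$ only if its label is $c(z)$, and it then divides $\mathcal B$ into its two halves. The label is therefore $c(z)$, and $b(L_z)\ge\beta$. This proves (P2), with $\Delta=\Theta(d^{-3})$. □

### A.4. Proof of Theorem 3 (classification)

If $g$ is convex and piecewise linear, Theorem 1 applies with fixed $k$ and $\Lambda$. If $g$ is curved, Theorem 2 applies.

In the remaining case $g$ is piecewise linear and has a corner $a_0$ with left slope $s_-$ and right slope $s_+$ satisfying $s_->s_+\ge0$. Choose $a_1$ in the interior of the linear piece immediately to the left of $a_0$. Put

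$$x_1=\frac14,\qquad x_2=\frac{s_-+s_+}{8s_-}<\frac14 .$$

For small $\xi>0$, let $P_t$ be the distribution on $\{0,x_1,x_1+x_2\}$ with

$$P(r\ge x_1)=a_0+\xi t,\qquad P(r\ge x_1+x_2)=a_1-\xi t.$$

This family is affine in $t$, and (2) gives

$$\rho(P_t)=x_1\,g(a_0+\xi t)+x_2\,g(a_1-\xi t)=\rho(P_0)-\frac{\xi(s_--s_+)}{8}\,|t|.$$

Thus $\rho$ has a peak, and Theorem 2 applies again.

In Theorem 2 the numbers $n$, $A$ and $1/\varepsilon$ are polynomial in $d$, while $2^d$ samples are necessary. This excludes polynomial learnability. □
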